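# Separability of Linear Blind Source Separation from n One-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

Separability of linear blind source separation (BSS) states that an invertible mixture of $n$ independent nonconstant sources, at most one of them gaussian, can be independent only if the mixing is trivial. We show that very little of the independence of the mixture is needed for this conclusion. It is enough that $n$ fixed signed sums of its components have the distributions they would have under independence. No moments or densities are required. If the covariance exists, the characteristic functions need to be compared only along a sequence tending to zero. The same $n$ conditions imply the conclusion of the Darmois-Skitovitch theorem for any number of sources. The number $n$ is optimal in both statements, and for the second we determine all systems of $n$ projections that work. The result leads to an energy function for BSS that involves only one-dimensional distributions.

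## 1 Introduction

In linear blind source separation (BSS), a mixture of independent sources is observed, and one looks for a linear transformation that makes it independent again. Separability guarantees that such a transformation recovers the sources up to order and scale. Comon (1994) deduced this from the theorem of Darmois (1953) and Skitovitch (1953) and showed that pairwise independence of the outputs is enough. Theis (2004, theorem 2) gave a direct proof for sources with a covariance or a $\mathcal C^2$-density, using the fact that the logarithm of a product function has a diagonal Hessian. Neither regularity assumption is necessary (Kagan, Linnik, & Rao, 1973; Eriksson & Koivunen, 2004); Forré (2026) gives a recent account.

All of these results assume that the characteristic function of the output $\mathbf Y$ factorizes on a set of dimension at least two. We prove that $n$ lines suffice. More precisely, it is enough that each of the $n$ random variables

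$$Y_1-Y_2,\quad Y_1+Y_2-Y_3,\quad\ldots,\quad Y_1+\cdots+Y_{n-1}-Y_n,\quad Y_1+\cdots+Y_n \tag{1.1}$$

is distributed as if its summands were independent (see theorems 1 and 2). No $n-1$ linear forms have this property (see theorem 3). To our knowledge, the result is new even for two forms in an arbitrary number of sources.

The condition imposed on each sum is known as subindependence (Hamedani & Maadooliat, 2015; Schennach, 2019). The closest earlier results concern identically distributed variables. For two such sources and the particular outputs $S_1\pm S_2$, the condition reduces to the doubling equation behind the theorems of Pólya and of Kac and Bernstein (see Bryc, 1995). Marcinkiewicz (1939) and Linnik (see Kagan et al., 1973, chap. 2) studied equally distributed linear forms in identically distributed variables. In our setting, the matrix is arbitrary and every source has its own unknown law, so cancellations between sources must be excluded. We do this with a family of inequalities that have the same sign for every column of the matrix (see lemma 1). The subsequent passage from moments to entire functions without zeros follows a classical pattern due to Linnik and Zinger, as does the use of a sequence of frequencies (see Linnik & Ostrovskii, 1977, on $\alpha$-decompositions).

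A different relaxation of independence is studied by Mesters and Zwiernik (2024) and Ribot, Seigal, and Zwiernik (2025). The latter prove identifiability for sufficiently general pairwise mean independent sources. As they note, genericity is needed there: two uniform sources rotated by 45 degrees remain pairwise mean independent. Our criterion has no such exceptions.

Section 2 defines separatedness along a line and proves the basic inequalities. Section 3 states the separability theorem, illustrates it in two dimensions, and derives it from a characterization of gaussians. Section 4 turns it into a criterion for BSS. Section 5 shows that $n$ lines are necessary and classifies the minimal systems.

## 2 Separatedness Along Lines

Throughout, $n\ge2$, the unit vectors are denoted by $\mathbf e_i$, and $\widehat{\mathbf Y}(\mathbf x):=E\exp(\mathrm i\,\mathbf x^\top\mathbf Y)$ is the characteristic function of $\mathbf Y$. A random vector is called independent if its components are mutually independent. A gaussian random variable has positive variance, and a constant one is called deterministic.

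**Definition 1.** *An $n$-dimensional random vector $\mathbf Y$ is* separated along $\mathbf u\in\mathbb R^n$ *if*

$$\widehat{\mathbf Y}(t\mathbf u)=\widehat{Y_1}(tu_1)\cdots\widehat{Y_n}(tu_n)\qquad\text{for all }t\in\mathbb R.$$

This says that $\mathbf u^\top\mathbf Y$ keeps its law when the $Y_i$ are replaced by independent copies. For general random vectors, no finite set of such conditions implies independence. Indeed, for each given direction and each $\mathbf e_i$, choose a nonzero vector orthogonal to it. Differentiate a smooth bump function along all the chosen vectors, and add a small multiple of the result to the standard gaussian density. This changes the law, but not its characteristic function on the given lines and the axes.

We will use the following systems of directions.

**Definition 2.** *A matrix $\mathbf H=(h_{ji})\in\{-1,0,1\}^{N\times n}$ with rows $\mathbf h_j^\top$ is a* sign design *if*

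*a. there are weights $w_j>0$ with $\sum_jw_jh_{ji}h_{jl}=0$ for all $i\ne l$, and*

*b. for all $i\ne l$, some row satisfies $h_{ji}h_{jl}\ne0$.*

The equations in (a) have integer coefficients, so the weights can be chosen to be positive integers. We fix such a choice and put $d_i:=\sum_jw_j|h_{ji}|$. Then

$$\sum_jw_j(\mathbf h_j^\top\mathbf b)^2=\sum_id_ib_i^2\qquad\text{for all }\mathbf b\in\mathbb R^n. \tag{2.1}$$

Hadamard matrices are sign designs. A square example that exists for every $n$ is the *staircase design* of equation 1.1,

$$\mathbf h_j:=\mathbf e_1+\cdots+\mathbf e_j-\mathbf e_{j+1}\quad(j<n),\qquad\mathbf h_n:=\mathbf e_1+\cdots+\mathbf e_n,$$

with $w_j:=2^{n-1-j}$ for $j<n$ and $w_n:=1$. Its columns are the Haar functions of an unbalanced binary tree. For $i<l$, the product $h_{ji}h_{jl}$ is $0$ for $j<l-1$, $-1$ for $j=l-1$, and $1$ for $j\ge l$. Since $w_{l-1}=\sum_{j\ge l}w_j$, both conditions hold.

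**Definition 3.** *The* line separator *of $\mathbf Y$ with respect to a sign design is the function*

$$R[\mathbf Y](t):=\sum_jw_j\ln|\widehat{\mathbf Y}(t\mathbf h_j)|^2-\sum_id_i\ln|\widehat{Y_i}(t)|^2,$$

*defined for real $t$ near zero.*

This function of one variable takes over the role of the differential separators of Theis (2004). It vanishes if $\mathbf Y$ is separated along all $\mathbf h_j$, and it is additive over independent summands. By equation 2.1, it also vanishes for every jointly gaussian vector.

Call $\mathbf a\in\mathbb R^n$ *mixing* if it has at least two nonzero entries. For any $\mathbf a$, let $\sigma_{\mathbf a}$ be the restriction to $(0,\infty)$ of the signed measure $\sum_jw_j\delta_{|\mathbf h_j^\top\mathbf a|}-\sum_id_i\delta_{|a_i|}$. It has finitely many atoms, all of integer mass. For even $g$ with $g(0)=0$,

$$\int g\,d\sigma_{\mathbf a}=\sum_jw_jg(\mathbf h_j^\top\mathbf a)-\sum_id_ig(a_i).$$

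If $\mathbf a$ is not mixing, then $\sigma_{\mathbf a}=0$.

**Lemma 1.** *Let $\mathbf a$ be mixing, $\sigma:=\sigma_{\mathbf a}$, and $K(y):=-\int\min(s^2,y^2)\,d\sigma(s)$ for $y\ge0$.*

*i. $\int s^2d\sigma=0$. The function $K$ is continuous, nonnegative, and not identically zero. The rightmost atom of $\sigma$ has positive mass.*

*ii. $\int\phi(s^2)\,d\sigma\ge0$ for every convex $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=0$. Moreover, $\int s^{2r}d\sigma>0$ for all integers $r\ge2$.*

*iii. $\int(\cos xs-1)\,d\sigma(s)\ge0$ for all $x\in\mathbb R$.*

For $n=2$ and power functions $\phi$, part ii is the scalar inequality of Clarkson (1936).

**Proof.** *i.* The first claim is equation 2.1, and continuity is clear. Given $y$, let $I:=\{i:|a_i|>y\}$, and obtain $\mathbf b$ from $\mathbf a$ by setting the entries in $I$ to zero. Then

$$\min\big((\mathbf h_j^\top\mathbf a)^2,y^2\big)\le(\mathbf h_j^\top\mathbf b)^2+y^2\sum_{i\in I}|h_{ji}|,$$

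because either the last sum is at least $1$ or $\mathbf h_j^\top\mathbf a=\mathbf h_j^\top\mathbf b$. Multiply by $w_j$ and sum over $j$. By equation 2.1, the right side becomes $\sum_id_i\min(a_i^2,y^2)$. Hence $K(y)\ge0$.

Choose $i\ne l$ with $a_ia_l\ne0$. By (a) and (b), the products $h_{ji}h_{jl}$ take both signs. So the inequality $|\mathbf h_j^\top\mathbf a|\le\sum_{i'}|h_{ji'}a_{i'}|$ is strict for some $j$. Thus $\int s\,d\sigma<0$, and $\sigma\neq 0$. Let $s_0$ be its rightmost atom. Since $\int s^2d\sigma=0$, we have

$$K(y)=\int(s^2-y^2)_+\,d\sigma(s). \tag{2.2}$$

For $y$ slightly below $s_0$, this equals $\sigma(\{s_0\})(s_0^2-y^2)$, which is nonzero and therefore positive.

*ii.* On any finite set, $\phi(v)$ agrees with a function $cv+\sum_lc_l(v-y_l^2)_+$ with all $c_l\ge0$. So the first claim follows from part i and equation 2.2. The formula $x^r=r(r-1)\int_0^\infty(x-v)_+v^{r-2}dv$ gives

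$$\int s^{2r}d\sigma=r(r-1)\int_0^\infty K(\sqrt v)\,v^{r-2}dv>0.$$

*iii.* Let $\phi(v):=\cos\sqrt{\min(v,\pi^2)}-1$. This function is convex, because $(\sin s)/s$ decreases to zero on $(0,\pi]$. Also $\cos s-1\ge\phi(s^2)$, with equality for $|s|\le\pi$. Choose $\mathbf b\in[-\pi,\pi]^n$ congruent to $x\mathbf a$ modulo $2\pi$. Since the $h_{ji}$ are integers,

$$\sum_jw_j\big(\cos(x\mathbf h_j^\top\mathbf a)-1\big)\ge\sum_jw_j\phi\big((\mathbf h_j^\top\mathbf b)^2\big)\ge\sum_id_i\phi(b_i^2)=\sum_id_i(\cos xa_i-1).$$

The middle step is part ii for $\mathbf b$, and it is an equality if $\mathbf b$ is not mixing. ∎

## 3 Separability of Linear BSS

We consider

$$\mathbf Y=\mathbf{AS} \tag{3.1}$$

with an independent $m$-dimensional random vector $\mathbf S$ and a matrix $\mathbf A\in\mathbb R^{n\times m}$ with columns $\mathbf a_k$. In applications, $\mathbf A$ is the product of a candidate demixing matrix and the unknown mixing matrix. For $\mathbf A\in\mathrm{Gl}(n)$, we write $\mathbf A\sim\mathbf I$ if $\mathbf A$ is the product of a permutation matrix and a diagonal matrix.

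**Theorem 1 (Darmois-Skitovitch theorem along lines).** *Fix a sign design. For any $m$, any $\mathbf A\in\mathbb R^{n\times m}$, and any independent $\mathbf S$, the following are equivalent:*

*i. Every $S_k$ whose column $\mathbf a_k$ is mixing is gaussian or deterministic.*

*ii. $R[\mathbf{AS}]$ vanishes in a neighborhood of zero.*

*If the covariance of $\mathbf S$ exists, they are also equivalent to:*

*iii. $R[\mathbf{AS}]$ vanishes on a sequence of positive numbers tending to zero.*

**Theorem 2 (Separability from $n$ projections).** *Let $\mathbf A\in\mathrm{Gl}(n)$, and let $\mathbf S$ be independent, with no deterministic component and at most one gaussian component. For $\mathbf Y=\mathbf{AS}$ and the staircase design, consider the equations*

$$|\widehat{\mathbf Y}(t\mathbf h_j)|=\prod_{i=1}^n|\widehat{Y_i}(th_{ji})|,\qquad j=1,\ldots,n. \tag{3.2}$$

*Each of the following conditions implies $\mathbf A\sim\mathbf I$:*

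*i. Equation 3.2 holds for all $t$ in a neighborhood of zero.*

*ii. The covariance of $\mathbf S$ exists, and equation 3.2 holds on a sequence of positive $t$ tending to zero.*

An independent $\mathbf Y$ satisfies equation 3.2 for all $t$, so theorem 2 contains the usual separability theorem in its moment-free form. Theorem 1 with $n=2$ contains the Darmois-Skitovitch theorem, and hence Comon's pairwise version.

The statement in Theis (2004, theorem 2i) admits one deterministic component. That case must be excluded even under full independence: if $S_2$ is constant, then $(S_1+S_2,S_2)$ is independent.

To prepare the proofs, let $T_k:=S_k-S_k'$, where $S_k'$ is an independent copy of $S_k$. The variable $T_k$ is symmetric, with characteristic function $f_k:=|\widehat{S_k}|^2$. Put $\sigma_k:=\sigma_{\mathbf a_k}$. From $|\widehat{\mathbf Y}(\mathbf x)|^2=\prod_kf_k(\mathbf x^\top\mathbf a_k)$, we obtain

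$$R(t):=R[\mathbf{AS}](t)=\sum_k\int\ln f_k(ts)\,d\sigma_k(s) \tag{3.3}$$

for small $t$. Only mixing columns contribute to this sum.

We use two classical results. By Cramér's theorem, if a sum of two independent random variables is gaussian or deterministic, then each summand is gaussian or deterministic. By Hadamard's theorem, an entire function of finite order without zeros is the exponential of a polynomial.

**3.1 Two-Dimensional Infinitely Divisible Case.** The mechanism is easiest to see for $n=2$ and infinitely divisible sources. By the Lévy-Khinchine formula, $\ln f_k(t)=-v_kt^2-\int(1-\cos tx)\,d\Pi_k(x)$ with a nonnegative measure $\Pi_k$ on $(0,\infty)$. The staircase directions are $(1,-1)$ and $(1,1)$, and equation 3.3 becomes

$$R(t)=2\sum_k\int(1-\cos a_{1k}tx)(1-\cos a_{2k}tx)\,d\Pi_k(x).$$

All terms are nonnegative, so no source can compensate for another. If $R$ vanishes on an interval, integration over $t$ shows that $\Pi_k=0$ whenever $a_{1k}a_{2k}\ne0$. The corresponding sources are gaussian or deterministic.

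For general sources, the terms of equation 3.3 can have either sign. We show next that the contributions of the tails still have a common sign, and that this is enough.

**3.2 Characterization of Gaussians.** In this section, $k$ ranges over the mixing columns only, and $K_k$ is the function associated with $\sigma_k$ in lemma 1.

**Lemma 2.** *If $R$ vanishes near zero, then $ET_k^2<\infty$ for all $k$.*

**Proof.** Choose $\delta>0$ such that all $f_k$ are positive on $[0,\delta]$, and let $[s_-,s_+]\subset(0,\infty)$ contain all atoms of the $\sigma_k$. For $0\le\tau<\delta$, let $g_k^\tau$ equal $-\ln f_k\ge0$ on $[\tau,\delta]$ and zero elsewhere. Put

$$G^\tau(t):=\sum_k\int g_k^\tau(ts)\,d\sigma_k(s),\qquad t>0.$$

The function $G^0$ is bounded, and by assumption it vanishes outside some interval $[t_-,t_+]\subset(0,\infty)$.

Fix $0<\varepsilon<t_-$, and let $\omega(t):=\min(t^{-2},\varepsilon^{-2})$. Then $\int\omega(x/s)\,d\sigma_k(s)=-x^{-2}K_k(x/\varepsilon)$. For $\tau>0$, the substitution $x=ts$ therefore gives

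$$-\int_0^\infty G^\tau(t)\,\omega(t)\frac{dt}t=\sum_k\int_0^\infty\frac{g_k^\tau(x)}{x^2}K_k(x/\varepsilon)\frac{dx}x. \tag{3.4}$$

Let $\tau\to0$. For small $\tau$, the functions $G^\tau$ and $G^0$ differ only on $[\tau/s_+,\tau/s_-]$, an interval of fixed $dt/t$-measure. There $G^0=0$, and $G^\tau$ tends to zero uniformly because $\ln f_k(x)\to0$ as $x\to0$. Since $\omega$ is bounded, the left side of equation 3.4 tends to $C:=-\int G^0(t)\,t^{-3}dt$, which does not depend on $\varepsilon$. Monotone convergence applies on the right. After substituting $x=\varepsilon y$, we get

$$\sum_k\int_0^\infty\frac{g_k^0(\varepsilon y)}{(\varepsilon y)^2}K_k(y)\frac{dy}y=C.$$

Now $-\ln f_k(x)\ge1-f_k(x)=E(1-\cos xT_k)$, so Fatou's lemma gives $\liminf_{x\to0+}g_k^0(x)/x^2\ge\frac12ET_k^2$. A second application, as $\varepsilon\to0$, yields

$$\frac12\sum_kET_k^2\int_0^\infty K_k(y)\frac{dy}y\le C.$$

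Each integral is positive by lemma 1i. ∎

**Lemma 3.** *If $ET_k^2<\infty$ for all $k$ and $R(t_\mu)=0$ for a positive sequence $t_\mu\to0$, then the $T_k$ have moments of all orders.*

**Proof.** Suppose that $ET_k^{2r}<\infty$ for all $k$ and some $r\ge1$. We show that $ET_k^{2r+2}<\infty$. Define

$$\rho_r(x):=(-1)^{r+1}\Big(\cos x-\sum_{l=0}^r\frac{(-1)^lx^{2l}}{(2l)!}\Big),\qquad c_k(x):=\int\rho_r(xs)\,d\sigma_k(s).$$

We claim that $c_k\ge0$. For $r=1$, this follows from parts i and iii of lemma 1. For $r\ge2$, note that $\rho_0=1-\cos\ge0$, $\rho_l''=\rho_{l-1}$, and $\rho_l(0)=\rho_l'(0)=0$. Hence $\rho_l$ and $\rho_l'$ are nonnegative on $[0,\infty)$ for $l\ge1$, and so is $\rho_r'''=\rho_{r-1}'$. It follows that $\rho_r'(x)/x$ is nondecreasing for $x>0$. Thus $v\mapsto\rho_r(\sqrt v)$ is convex, and lemma 1ii proves the claim. The same lemma shows that

$$\gamma_k:=\lim_{x\to0}\frac{c_k(x)}{x^{2r+2}}=\frac1{(2r+2)!}\int s^{2r+2}d\sigma_k>0.$$

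The function $\rho_r(x)$ is bounded by a multiple of $\min(x^{2r},x^{2r+2})$. By dominated convergence, $E\rho_r(tT_k)$ and $Ec_k(tT_k)$ are $o(t^{2r})$. Moreover,

$$f_k(t)-1=p_k(t)+(-1)^{r+1}E\rho_r(tT_k)$$

with an even polynomial $p_k(t)=O(t^2)$. The function $\eta(x):=\ln(1+x)-x$ satisfies $\eta'(x)=O(|x|)$, so $\eta(f_k(t)-1)=\eta(p_k(t))+o(t^{2r+2})$. Since $\eta\circ p_k$ is even and analytic at zero, it follows that

$$\ln f_k(t)=(-1)^{r+1}E\rho_r(tT_k)+q_k(t)+O(t^{2r+2})$$

with a polynomial $q_k$ of degree at most $2r$. Inserting this into equation 3.3 gives

$$(-1)^{r+1}R(t)=\sum_kEc_k(tT_k)+Q(t)+O(t^{2r+2}),$$

where $Q$ is a polynomial of degree at most $2r$.

Evaluation at $t_\mu$ shows that $Q(t_\mu)=o(t_\mu^{2r})$, and hence $Q=0$. Therefore $t_\mu^{-2r-2}\sum_kEc_k(t_\mu T_k)$ is bounded. Because $c_k\ge0$, Fatou's lemma gives $\sum_k\gamma_kET_k^{2r+2}<\infty$. ∎

**Lemma 4.** *If the $T_k$ have moments of all orders and $R(t_\mu)=0$ for a positive sequence $t_\mu\to0$, then each $T_k$ is gaussian or deterministic.*

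**Proof.** Replacing $(T_k,\mathbf a_k)$ by $(cT_k,\mathbf a_k/c)$ with $c>0$ does not change $R$. So we may assume that the rightmost atom of every $\sigma_k$ is at $1$. The formal power series

$$M_k(z):=\sum_{r\ge0}\frac{ET_k^{2r}}{(2r)!}z^{2r},\qquad M(z):=\prod_kM_k(z)=:\sum_{r\ge0}m_rz^{2r}$$

have nonnegative coefficients and constant term $1$.

The function $R$ is smooth near zero and its zeros accumulate there, so its Taylor series vanishes. Substituting $t=-\mathrm iz$ in this series and exponentiating gives the formal identity

$$\prod_k\prod_sM_k(sz)^{\sigma_k^+(\{s\})}=\prod_k\prod_sM_k(sz)^{\sigma_k^-(\{s\})}, \tag{3.5}$$

where $\sigma_k^\pm$ are the positive and negative parts of $\sigma_k$. The exponents are nonnegative integers. By lemma 1i, the left side contains the factor $M(z)$, and all atoms of the $\sigma_k^-$ lie in $(0,\theta]$ for some $0<\theta<1$. Let $q\ge2$ be an integer that bounds the total mass of each $\sigma_k^-$. Then $M(z)$ is dominated coefficient by coefficient by $M(\theta z)^q$:

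$$m_r\le\theta^{2r}\sum_{r_1+\cdots+r_q=r}m_{r_1}\cdots m_{r_q}. \tag{3.6}$$

Choose $r_0\ge1$ such that $\theta^{2r}(q+(r+1)^q)\le1$ for $r\ge r_0$, and choose $B>0$ with $m_r\le B^r$ for $r<r_0$. Let $r\ge r_0$, and assume this bound for all smaller indices. In equation 3.6, there are $q$ terms in which one index is $r$. The other terms, at most $(r+1)^q$ in number, are bounded by $B^r$. Hence

$$(1-q\theta^{2r})\,m_r\le\theta^{2r}(r+1)^qB^r\le(1-q\theta^{2r})B^r,$$

and $m_r\le B^r$ for all $r$ by induction.

So $M$ has a positive radius of convergence $\varrho$. Equation 3.6 gives $\varrho\ge\varrho/\theta$, that is, $\varrho=\infty$. It also gives $\ln M(\theta^{-l})\le q^l\ln M(1)$ for $l\in\mathbb N$. Since $|M_k(z)|\le M(|z|)$, each $M_k(z)=E\exp(zT_k)$ is entire of finite order, and equation 3.5 holds on $\mathbb C$.

Suppose that $M$ has a zero, and let $z_0\ne0$ be one of least modulus. The left side of equation 3.5 vanishes at $z_0$, so $M(sz_0)=0$ for some $s\le\theta$. This contradicts minimality. By Hadamard's theorem, $M_k=\exp P_k$ with polynomials $P_k$, normalized by $P_k(0)=0$. They are even, and real and nonnegative on $\mathbb R$.

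Assume that the largest of their degrees is $2r\ge4$, and let $\beta_k$ be the coefficient of $z^{2r}$ in $P_k$. The $\beta_k$ are nonnegative and not all zero. But equation 3.5 implies $\sum_k\beta_k\int s^{2r}d\sigma_k=0$, contradicting lemma 1ii. So all $P_k$ have degree at most $2$. ∎

**3.3 Proof of Theorems 1 and 2.**

**Proof of Theorem 1.** If condition i holds, then $\ln f_k(t)$ is a multiple of $t^2$ for every mixing column, so $R=0$ by lemma 1i. Clearly ii implies iii, and by lemma 2, it also implies $ET_k^2<\infty$ for all mixing columns. It remains to derive i from iii and the finiteness of these variances. Lemmas 3 and 4 show that the corresponding $T_k=S_k-S_k'$ are gaussian or deterministic, and Cramér's theorem transfers this to $S_k$. ∎

**Proof of Theorem 2.** At every small $t$ satisfying equation 3.2, we have $R(t)=0$. By theorem 1, a mixing column can belong only to the gaussian source. Suppose that there is such a column $\mathbf a$.

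Every other column has a single nonzero entry, so it contributes the same factor to both sides of equation 3.2. For small $t$, these factors are nonzero. Canceling them at one small $t\ne0$ where the equation holds gives

$$(\mathbf h_j^\top\mathbf a)^2=\sum_ih_{ji}^2a_i^2,\qquad j=1,\ldots,n.$$

Let $i<l$ be the positions of the first two nonzero entries of $\mathbf a$. For $j=l-1$, this reads $(a_i-a_l)^2=a_i^2+a_l^2$, which is false. So no column is mixing, and invertibility gives $\mathbf A\sim\mathbf I$. ∎

These proofs evaluate $\widehat{\mathbf S}$ only on the lines through $\mathbf A^\top\mathbf h_j$ and $\mathbf A^\top\mathbf e_i$. Theorem 2 therefore remains true for dependent sources that are separated along these $2n$ vectors.

## 4 BSS by Separation Along Lines

Contrasts built from marginal entropies also use one-dimensional laws, but they characterize a demixing matrix as an optimum among all candidates. Theorems 1 and 2 give equations that can be checked for a single candidate. Unlike equations for cumulants up to a fixed order, they apply to all nongaussian sources.

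**4.1 Mixtures with Gaussian Noise.** Under correlated noise, the correctly demixed vector is in general dependent. The line separator still recognizes it.

**Corollary 1.** *Let $\mathbf X=\mathbf{AS}+\mathbf N$ with $\mathbf A\in\mathrm{Gl}(n)$. Assume that $\mathbf S$ is independent, without gaussian or deterministic components, and that $\mathbf N$ is jointly gaussian with arbitrary covariance and independent of $\mathbf S$. Then $\mathbf W\in\mathrm{Gl}(n)$ satisfies $\mathbf{WA}\sim\mathbf I$ if and only if $R[\mathbf{WX}]$ vanishes near zero.*

**Proof.** We have $R[\mathbf{WX}]=R[\mathbf{WAS}]+R[\mathbf{WN}]=R[\mathbf{WAS}]$. By theorem 1, this vanishes near zero exactly when $\mathbf{WA}$ has no mixing column. ∎

**4.2 An Energy Function.** Let $\mathbf X=\mathbf{AS}$ with $\mathbf A\in\mathrm{Gl}(n)$ and $\mathbf S$ as in theorem 2. Using the staircase design, define

$$\mathcal E(\mathbf W):=\sum_{j=1}^n\int_0^1\Big|\widehat{\mathbf X}(t\mathbf W^\top\mathbf h_j)-\prod_{i=1}^n\widehat{\mathbf X}(th_{ji}\mathbf W^\top\mathbf e_i)\Big|^2dt.$$

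This is a restriction to $n$ line segments of the characteristic function contrast of Eriksson and Koivunen (2003), whose consistency was studied by Chen and Bickel (2005). Let $\mathcal E_\nu$ be the same expression formed with the empirical characteristic function of $\nu$ independent samples of $\mathbf X$.

**Corollary 2.** *For $\mathbf W\in\mathrm{Gl}(n)$, we have $\mathcal E(\mathbf W)=0$ if and only if $\mathbf{WA}\sim\mathbf I$. Let $\mathcal W\subset\mathrm{Gl}(n)$ be a compact set containing such a matrix, and let $\mathbf W_\nu$ minimize $\mathcal E_\nu$ on $\mathcal W$. Then almost surely, every accumulation point $\mathbf W$ of $(\mathbf W_\nu)$ satisfies $\mathbf{WA}\sim\mathbf I$.*

**Proof.** The first claim follows from theorem 2. Almost surely, the empirical laws converge weakly, so their characteristic functions converge uniformly on compact sets. Hence $\mathcal E_\nu\to\mathcal E$ uniformly on $\mathcal W$, and $\mathcal E(\mathbf W_\nu)\to0$. Continuity of $\mathcal E$ completes the proof. ∎

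## 5 Minimal Systems of Lines

We now ask which directions, fixed before $\mathbf A$ and $\mathbf S$ are known, can replace the staircase design.

**Definition 4.** *A matrix $\mathbf U\in\mathbb R^{N\times n}$ with rows $\mathbf u_j^\top$ is* decisive *if condition i of theorem 1 holds for every mixture $\mathbf{AS}$, with any number of independent sources, that is separated along all $\mathbf u_j$.*

Sign designs are decisive by theorem 1. Multiplying rows by nonzero scalars does not affect decisiveness. Neither does scaling the columns: for an invertible diagonal $\mathbf L$, the vector $\mathbf Y$ is separated along $\mathbf{Lu}$ exactly when $\mathbf{LY}$ is separated along $\mathbf u$.

**Theorem 3 (Necessity of $n$ lines).** *Let $\mathbf U$ have rank less than $n$. Then $\mathbf U$ is not decisive. More precisely, there are mixtures $\mathbf{AS}$ of each of the following kinds that are separated along all $\mathbf u_j$:*

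*i. $\mathbf A\in\mathrm{Gl}(n)$, $\mathbf A\not\sim\mathbf I$, and all sources have characteristic function $\exp(-|t|^{3/2})$.*

*ii. There are at most $n+1$ sources, all with moments of every order, and condition i of theorem 1 fails.*

The sources in part i have smooth densities. So theorem 2 fails for every choice of $n-1$ directions, even within the class of sources considered by Theis (2004).

**Proof.** Choose $\mathbf v\ne0$ with $\mathbf{Uv}=0$. After permuting and scaling coordinates, $\mathbf v=\mathbf e_1+\cdots+\mathbf e_p$. If $p=1$, no $\mathbf u_j$ involves the first coordinate, and $\mathbf Y=\mathbf S+S_2\mathbf e_1$ works in both parts.

Let $p\ge2$. For a scalar random variable $Z$, the vector $\mathbf Y=\mathbf S+Z\mathbf v$ satisfies $\mathbf u_j^\top\mathbf Y=\mathbf u_j^\top\mathbf S$. So it is separated along all $\mathbf u_j$ provided that each $Y_i$ has the law of $S_i$. Put

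$$\psi(\lambda):=(1-\lambda)^{3/2}+(p-1)\lambda^{3/2},$$

and note that $\psi(\lambda)<1$ for small $\lambda>0$.

*i.* If $p\ge3$, then $\psi(1)>1$, so $\psi(\lambda)=1$ for some $\lambda\in(0,1)$. With $\mathbf A:=\mathbf I-\lambda\mathbf v\mathbf v^\top$, each $Y_i$ has the law of $S_i$, and the first column is mixing. The determinant is $1-p\lambda$. If it were zero, we would have $p\sqrt p=(p-1)(\sqrt{p-1}+1)$. Squaring shows that $\sqrt{p-1}$, and then also $\sqrt p$, would be rational, which is impossible.

If $p=2$, then $u_{j1}=-u_{j2}$ for all $j$. Take $Y_1:=S_1+cS_2$, $Y_2:=-S_1+cS_2$, and $Y_i:=S_i$ for $i>2$, where $c^{3/2}=\sqrt2-1$. Then $Y_1-Y_2=2S_1$ has the required law because $2^{3/2}=2(1+c^{3/2})$.

*ii.* Let $S_1,\ldots,S_n$ have characteristic function $e^{-g}$, where $g(t):=\int_0^1(1-\cos tx)\,x^{-5/2}dx$. For $0<c<1$, we have $g(ct)=c^{3/2}\int_0^c(1-\cos tx)\,x^{-5/2}dx$. Choose $\lambda\in(0,1)$ with $\psi(\lambda)<1$. Then

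$$g_0(t):=g(t)-g((1-\lambda)t)-(p-1)g(\lambda t)$$

has the form $\int(1-\cos tx)\,d\Pi(x)$ with a nonnegative Lévy measure $\Pi$ on $(0,1]$. Let $S_0$ be a further independent source with characteristic function $e^{-g_0}$. All moments exist because the Lévy measures have bounded support. The vector $\mathbf Y:=\mathbf S+(S_0-\lambda\mathbf v^\top\mathbf S)\mathbf v$ has the marginals of $\mathbf S$, and the column of $S_1$ is mixing. ∎

Among systems of the minimal size, sign designs are the only possibility.

**Theorem 4 (Classification of minimal systems).** *A matrix $\mathbf U\in\mathbb R^{n\times n}$ is decisive if and only if $\mathbf U=\mathbf L_1\mathbf H\mathbf L_2$ with a sign design $\mathbf H$ and invertible diagonal matrices $\mathbf L_1,\mathbf L_2$.*

For example, two lines in the plane are decisive exactly when their slopes are $s$ and $-s$ with $0<s<\infty$.

**Proof.** Only necessity remains to be shown, so let $\mathbf U$ be decisive. By theorem 3, it has an inverse $\mathbf V=(v_{ij})$. Every row has at least two nonzero entries, since otherwise it imposes no condition and could be deleted. For $i\ne l$, some row has $u_{ji}u_{jl}\ne0$, since otherwise $(\mathbf e_i+\mathbf e_l)S_1$ would be separated along all rows for every $S_1$.

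*Step 1: An inequality.* For $1<\alpha\le2$, define $F_\alpha(\mathbf a)$ by

$$F_\alpha(\mathbf a)_j:=|\mathbf u_j^\top\mathbf a|^\alpha-\sum_i|u_{ji}a_i|^\alpha.$$

Fix $\alpha\in(1,2)$. A mixture of sources with characteristic function $\exp(-|t|^\alpha)$ is separated along all rows if and only if $\sum_kF_\alpha(\mathbf a_k)=0$. Since $F_\alpha$ is homogeneous, decisiveness implies

$$0\notin\operatorname{conv}\{F_\alpha(\mathbf a):\mathbf a\text{ mixing}\}. \tag{5.1}$$

So there is $\mathbf w\ne0$ with $\mathbf w^\top F_\alpha(\mathbf a)\le0$ for all mixing $\mathbf a$. For all other $\mathbf a$, we have $F_\alpha(\mathbf a)=0$. With $d_i:=\sum_jw_j|u_{ji}|^\alpha$, this means

$$\sum_jw_j|\mathbf u_j^\top\mathbf a|^\alpha\le\sum_id_i|a_i|^\alpha\qquad\text{for all }\mathbf a\in\mathbb R^n. \tag{5.2}$$

Both sides are $\mathcal C^1$ and agree at $\mathbf e_i$, so their gradients agree there:

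$$\sum_jw_j\operatorname{sgn}(u_{ji})|u_{ji}|^{\alpha-1}\mathbf u_j=d_i\mathbf e_i.$$

Comparison with $\mathbf e_i=\sum_jv_{ij}\mathbf u_j$ gives

$$w_j\operatorname{sgn}(u_{ji})|u_{ji}|^{\alpha-1}=d_iv_{ij}\qquad\text{for all }i,j. \tag{5.3}$$

*Step 2: No $w_j$ or $d_i$ vanishes.* Let $J:=\{j:w_j\ne0\}$ and $I:=\{i:d_i\ne0\}$. By equation 5.3, the rows of $\mathbf U$ indexed by $J$ are supported in $I$, and the rows of $\mathbf V$ indexed by $I$ are supported in $J$. Invertibility gives $|I|=|J|\ge1$.

Suppose that $|I|<n$. Let $I'$ consist of the complement of $I$ and one element of $I$. The submatrix of $\mathbf U$ with rows outside $J$ and columns in $I'$ has fewer rows than columns, so theorem 3 provides a counterexample for it. Extend that mixture by $Y_i:=0$ for $i\notin I'$. Each row in $J$ involves at most one coordinate in $I'$, so the mixture is separated along these rows too. This contradicts decisiveness.

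*Step 3: Reduction to signs.* Apply steps 1 and 2 to a second exponent $\alpha'\ne\alpha$, obtaining $w_j'$ and $d_i'$. Whenever $u_{ji}\ne0$, equation 5.3 gives

$$|u_{ji}|^{\alpha-\alpha'}=\frac{w_j'}{w_j}\cdot\frac{d_i}{d_i'}. \tag{5.4}$$

After scaling rows and columns, we may therefore assume that $\mathbf U$ has entries in $\{-1,0,1\}$. Repeat the construction for this matrix. Equation 5.3 becomes $w_ju_{ji}=d_iv_{ij}$, so $\sum_jw_ju_{ji}u_{jl}=0$ for $i\ne l$.

The left side of equation 5.4 is now $1$. Since any two columns are nonzero in a common row, the vectors $\mathbf w$ for different exponents are proportional. Normalized to unit length, they take at most two values. Hence one fixed $\mathbf w$ satisfies equation 5.2 for a sequence of exponents $\alpha\to2$.

*Step 4: The weights are positive.* Fix $j$, let $\Lambda:=\{l:u_{jl}\ne0\}$, and take $i\in\Lambda$. The vector $\mathbf b:=\mathbf V\mathbf e_j-v_{ij}\mathbf e_i$ has $b_i=0$ and $b_l=w_ju_{jl}/d_l$ for $l\ne i$. Every row with $u_{j'i}=0$ satisfies $\mathbf u_{j'}^\top\mathbf b=0$.

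Consequently, at $\mathbf a=\mathbf e_i+\varepsilon\mathbf b$, the left side of equation 5.2 is smooth in $\varepsilon$ near zero. By the gradient identity, it equals $d_i+O(\varepsilon^2)$. The right side is

$$d_i+|\varepsilon|^\alpha\sum_{l\in\Lambda\setminus\{i\}}d_l\,|w_j/d_l|^\alpha.$$

Since $\alpha<2$, the last sum is nonnegative. Letting $\alpha\to2$ gives $\sum_{l\in\Lambda\setminus\{i\}}1/d_l\ge0$. Summing over $i\in\Lambda$ and using $|\Lambda|\ge2$, we get $\sum_{l\in\Lambda}1/d_l\ge0$. Finally,

$$1=\sum_lu_{jl}v_{lj}=w_j\sum_{l\in\Lambda}1/d_l,$$

so $w_j>0$. The rescaled matrix is a sign design. ∎

If arbitrarily many gaussian sources are allowed, their correlations have to be tested as well. The exact number of lines can again be determined.

**Corollary 3.** *There are $\binom n2+1$ vectors in $\mathbb R^n$ such that every mixture $\mathbf{AS}$, with any number of arbitrary independent sources, that is separated along them is independent. No smaller set of vectors has this property.*

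**Proof.** Take the staircase design together with the vectors $\mathbf e_i+\mathbf e_l$ for $2\le i<l\le n$. These are $n+\binom{n-1}2=\binom n2+1$ vectors. By theorem 1, $\mathbf{AS}=\mathbf Z+\mathbf G$, where $\mathbf Z$ is an independent vector and $\mathbf G$ is a possibly degenerate gaussian vector independent of $\mathbf Z$. Let $(c_{il})$ be the covariance of $\mathbf G$. Separatedness along $\mathbf u$ implies $\sum_{i<l}c_{il}u_iu_l=0$. The additional vectors give $c_{il}=0$ for $2\le i<l$. Then $\mathbf h_1,\ldots,\mathbf h_{n-1}$ successively give $c_{12}=\cdots=c_{1n}=0$. So $\mathbf{AS}$ is independent.

Conversely, let $\mathbf u_1,\ldots,\mathbf u_N$ be given with $N\le\binom n2$. Consider the linear map $(c_{il})_{i<l}\mapsto(\sum_{i<l}c_{il}u_{ji}u_{jl})_j$. If it has a nontrivial kernel, then some correlated gaussian vector is separated along all $\mathbf u_j$. Otherwise it is bijective, and the vectors $F_2(\mathbf e_i\pm\mathbf e_l)=\pm2(u_{ji}u_{jl})_j$ form a basis of $\mathbb R^N$ together with its negative. Their convex hull contains zero in its interior. By continuity, condition 5.1 fails for $\alpha<2$ close to $2$. So some mixture of nongaussian stable sources with mixing columns is separated along all $\mathbf u_j$. By theorem 1, it is not independent. ∎

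## 6 Conclusion

In the separability theorem of linear BSS, independence of the outputs can be replaced by $n$ identities between one-dimensional distributions, without any regularity of the sources. Fewer identities never suffice. For an arbitrary number of sources, the minimal systems are exactly the rescaled square sign designs, and $\binom n2+1$ lines are needed and sufficient to decide independence of any linear mixture.

Some questions remain open. We do not know whether the covariance assumption in theorem 2ii can be dropped. Our square counterexamples have infinite variance, while those with all moments use one additional source. It is therefore possible that fewer than $n$ lines suffice for square mixtures with finite covariance. Finally, we have proved only consistency for the energy function; its local minima and finite-sample behavior remain to be studied.
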